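\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Cy}[Tm]{{\bf Corollary}}
\newtheorem{Rk}[Tm]{{\bf Remark}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\z{\zeta}
\def\fR{\mathfrak R}
\def\fK{\mathfrak K}
\def\sH{\mathscr H}
\DeclareMathOperator{\map}{map}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Worst-case state dimension and the white noise space]
{The exact worst-case state dimension in the white noise space setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a $p\times q$ rational transfer function over the Kondratiev ring.
Let $n$ be its McMillan degree over the quotient field, and let $n_0$ be the
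McMillan degree of its mean. We determine the number of states which such a
function requires in the worst case. It is $n$ if $n-n_0\le 1$, and
$n_0+(n-n_0)\min(p,q)$ otherwise. The second value is attained, for every
prescribed mean, by a system whose coefficients are polynomials in finitely
many Gaussian variables. We obtain no bound on the number of these variables.
It follows that over polynomial rings in sufficiently many variables the block
companion realization, with $n\min(p,q)$ states, is optimal in the worst case
for every $n\ge 2$. The lower bound relies on a consequence, due to McGibbon,
of Miller's solution of the Sullivan conjecture.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In \cite{alp}, Alpay, Levanony and Pinhas developed a state space theory for
linear systems with random matrices, in which the Wick product takes the place
of the ordinary one. A recurrent theme there is that properties of such a
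system can be read from its mean. Here we find how far this principle extends
to the number of states needed to realize a transfer function.\\

We begin with the classical situation. A $\C^{p\times q}$-valued rational
function $\sum_{j\ge0}h_j\z^j$ can be written as $D+\z C(I_N-\z A)^{-1}B$. The
least possible $N$ is its McMillan degree, and equals the rank of the block
Hankel matrix $(h_{a+b-1})_{a,b\ge1}$. In the white noise space setting the
state space equations are
\[
x_{j+1}=A\lozenge x_j+B\lozenge u_j,\qquad
y_j=C\lozenge x_j+D\lozenge u_j,
\]
where $\lozenge$ is the Wick product and all entries belong to the Kondratiev
space $S_{-1}$. The Hermite transform identifies $S_{-1}$ with an integral
domain $\fR$ of power series in $z=(z_1,z_2,\ldots)$, and taking the mean
amounts to setting $z=0$. The transfer function is
\begin{equation}
\label{eq:real}
\sH(\z)=\mathbf D+\z\mathbf C(I_N-\z\mathbf A)^{-1}\mathbf B
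=\sum_{j=0}^\infty \mathbf h_j\z^j,
\end{equation}
where $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ are matrices over $\fR$. Such
functions are called {\it rational}, and \eqref{eq:real} is a {\it realization
with $N$ states}. We write $\fK$ for the quotient field of $\fR$.

\begin{Dn}
Let $\sH$ be rational. Its degree $n$ is the rank over $\fK$ of
$(\mathbf h_{a+b-1})_{a,b\ge1}$. Its mean is the function
$\sum_j\mathbf h_j(0)\z^j$, and $n_0$ denotes the McMillan degree of the mean.
The least number of states in a realization of $\sH$ over $\fR$ is denoted by
$\nu(\sH)$.
\end{Dn}

A realization with $N$ states factors the Hankel matrix through $\fR^N$, and
so $n_0\le n\le\nu(\sH)$. In \cite[Theorem 4.1]{alp} realizations are obtained
from linear recurrences, with no claim on the least number of states. In
\cite[Theorem 6.6]{alp} a realization which is minimal at $z=0$ is shown to be
{\it $\fR$-minimal}, a property which amounts to minimality over $\fK$, that
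is, to $N=n$. The hypothesis of that theorem forces $n=n_0$. Our main result
covers all values of $n-n_0$.

\begin{Tm}
\label{tm:main}
Let $p,q\ge1$ and $m=\min(p,q)$.
\begin{enumerate}
\item Every $p\times q$ rational function $\sH$ satisfies
\[
n\le\nu(\sH)\le n_0+(n-n_0)m.
\]
If $n-n_0\le1$, then $\nu(\sH)=n$.
\item Let $d\ge2$, and let $\sH_0$ be any $\C^{p\times q}$-valued rational
function, analytic at the origin and of McMillan degree $n_0$. There is a
rational function $\sH$ with mean $\sH_0$ and degree $n=n_0+d$ such that
\[
\nu(\sH)=n_0+dm.
\]
It is the transfer function of a system whose entries are polynomials in
$z_1,\ldots,z_L$, where $L$ depends only on $d$ and $m$. It has no realization
with fewer than $n_0+dm$ states, even by matrices which are merely continuous
functions of $z$ near the origin of $\C^L$.
\end{enumerate}
\end{Tm}

Thus $\fR$-minimal realizations still exist when the mean misses one unit of
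degree. As soon as it misses two, every missing unit can cost $\min(p,q)$
states. For instance, there is a function with ten inputs and ten outputs
which can be realized with two states at each fixed $z$, and which needs
twenty states over $\fR$.\\

The gap between Hankel rank and state dimension is an old subject in the
theory of systems over rings; see \cite{sontag}. Over an integrally closed
domain the block companion form gives a realization with $n\min(p,q)$ states.
Part (1) is a refinement of this classical construction. Rouchaleau and Sontag
\cite{rs} characterized the Noetherian domains over which $n$ states always
suffice. A polynomial ring over a field has this property only when there are
at most two variables. For $\sH(\z)=\z\mathbf h_1$, the least number of states
is the {\it inner rank} of $\mathbf h_1$, that is, the least inner dimension
of a factorization. The generic alternating $3\times3$ matrix has rank two and
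inner rank three; see \cite{ds}. For matrices of linear forms the inner rank
is the noncommutative rank. It is at most twice the rank \cite{fr}, and the
ratio can approach two \cite{dm}. These results show that $n$ states may fail
to suffice. Part (2) identifies the worst case exactly for all $n,p,q$. To our
knowledge this is new for polynomial rings as well; see Corollary
\ref{cy:pol}.\\

The lower bound is topological. The minimal state spaces of a continuous
family of systems of constant degree form a vector bundle; see \cite{haz}. A
continuous realization with $N$ states embeds it in the trivial bundle of rank
$N$. Characteristic classes have been used to exclude such embeddings since
Swan \cite{swan}; see \cite{aoss} for recent work with Segre classes. Bergman
\cite{bergman} used vector bundles to exclude factorizations of a polynomial
matrix.

There is, however, an obstacle in our case. The degree must be at most $d$ for
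{\it all} $z$. By Hilbert's syzygy theorem, the state bundle of a polynomial
family is then stably trivial on the set where the degree equals $d$, and all
its Chern classes vanish. We therefore start from a family whose state bundle
has trivial determinant and a nonzero Segre class modulo $d$. We make the
bundle stably trivial by passing to a frame bundle with group $SU(d+k)$. This
kills the Segre class, but for large $k$ the embedding remains impossible. The
reason is a theorem of McGibbon \cite{mcg1}, based on that of Miller
\cite{miller}. The underlying idea, that a finite complex can be recovered up
to completion from such a fibration over it, is due to Neisendorfer
\cite{neis} and McGibbon \cite{mcg2}.

\begin{Rk}
The extremal system is given by the explicit formulas \eqref{eq:pi},
\eqref{eq:abc} and \eqref{eq:ext}, in which an integer $k$ has to be large
enough. A compactness argument provides $k$, and gives no estimate for it. We
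do not determine the worst case when the number of noise variables is fixed in
advance.
\end{Rk}

Six sections follow this introduction. Section \ref{2} collects the properties
of $\fR$ which we use, and part (1) of Theorem \ref{tm:main} is proved in
Section \ref{3}. Section \ref{4} contains the result on frame bundles. It is
applied in Section \ref{5} to a family of deterministic systems. Part (2) is
proved in Section \ref{6}. The final section treats other coefficient rings.

\section{A brief review of the ring $\fR$}
\label{2}
We follow \cite{houz} and \cite{alp}. Let $\ell$ be the set of finitely
supported sequences $\alpha=(\alpha_1,\alpha_2,\ldots)$ of nonnegative
integers, and put $(2\N)^\alpha=\prod_j(2j)^{\alpha_j}$. The white noise space
carries independent standard Gaussian variables $\xi_1,\xi_2,\ldots$, and has
the orthogonal basis $H_\alpha=\prod_j\mathrm{He}_{\alpha_j}(\xi_j)$, where
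the $\mathrm{He}_i$ are the monic Hermite polynomials. The space $S_{-1}$
consists of the series $\sum_\alpha f_\alpha H_\alpha$, with $f_\alpha\in\C$,
for which
\[
\sum_{\alpha\in\ell}|f_\alpha|^2(2\N)^{-l\alpha}<\infty
\quad\text{for some } l\in\N.
\]
The Wick product and the Hermite transform are determined by
$H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$ and
$\mathbf I(H_\alpha)=z^\alpha$. Since $\sum_\alpha(2\N)^{-2\alpha}$ is finite,
a power series $\sum_\alpha f_\alpha z^\alpha$ belongs to
$\fR=\mathbf I(S_{-1})$ if and only if there are $c$ and $l$ such that
\begin{equation}
\label{eq:growth}
|f_\alpha|\le c\,(2\N)^{l\alpha},\qquad \alpha\in\ell.
\end{equation}

\begin{Pn}
\label{pn:ring}
The following hold.
\begin{enumerate}
\item A square matrix over $\fR$ is invertible if and only if its value at
$z=0$ is invertible.
\item The ring $\C\{z_1,\ldots,z_L\}$ of convergent power series is contained
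in $\fR$. Setting $z_j=0$ for $j>L$ defines a homomorphism of $\fR$ onto it.
\item $\fR$ is a unique factorization domain. In particular it is integrally
closed.
\end{enumerate}
\end{Pn}

{\bf Proof:} The first claim is in \cite[Theorem 3.3]{alp}. The second follows
from \eqref{eq:growth} and Cauchy's estimates. For the third, let
$\mathsf p_j$ be the $j$-th prime. The substitution $z_j=\mathsf p_j^{-s}$ is
an isomorphism between formal power series and formal Dirichlet series. The
ratio $\log\mathsf p_j/\log(2j)$ lies between two positive constants. Hence,
by \eqref{eq:growth}, $\fR$ corresponds to the Dirichlet series with
polynomially bounded coefficients, that is, to those which converge in some
half-plane. Bayart and Mouze \cite{bm} proved that these form a unique
factorization domain.
\mbox{}\qed\mbox{}\\

\section{The upper bound}
\label{3}
As in \cite[Section 4]{alp}, we use the backward shift
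\[
R_0f(\z)=\frac{f(\z)-f(0)}{\z}.
\]
Let $\sH$ be a $p\times q$ rational function, and let $f_1,\ldots,f_q$ be the
columns of $R_0\sH$. Let $\mathcal M\subset\fR^p[[\z]]$ be the $\fR$-module
generated by the series $R_0^jf_i$, $j\ge0$. Their coefficient sequences are
the columns of the Hankel matrix, so $\mathcal M$ is torsion-free of rank $n$.
It is finitely generated, by the Cayley--Hamilton theorem applied to any
realization.

\begin{La}
\label{la:shift}
Assume that $\mathcal M$ is contained in an $R_0$-invariant submodule of
$\fR^p[[\z]]$ generated by $N$ elements. Then $\nu(\sH)\le N$.
\end{La}

{\bf Proof:} Let $F$ be the $p\times N$ matrix of the generators. There are
matrices $\mathbf A,\mathbf B$ over $\fR$ with $R_0F=F\mathbf A$ and
$R_0\sH=F\mathbf B$. Then $R_0^j\sH=F\mathbf A^{j-1}\mathbf B$. At $\z=0$ this
reads $\mathbf h_j=\mathbf C\mathbf A^{j-1}\mathbf B$, with
$\mathbf C=F|_{\z=0}$.
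\mbox{}\qed\mbox{}\\

{\bf Proof of Theorem \ref{tm:main}, part (1):} Put $d=n-n_0$, and denote
evaluation at $z=0$ by a bar. The series $R_0^j\bar f_i$ span a complex vector
space of dimension $n_0$. Let $\kappa_i\ge0$ be the least integer for which
$R_0^{\kappa_i}\bar f_i$ is a linear combination of the $R_0^j\bar f_i$ with
$j<\kappa_i$ and of the $R_0^j\bar f_{i'}$ with $i'<i$, $j\ge0$. Then the
$R_0^j\bar f_i$ with $j<\kappa_i$ form a basis of this space.

Let $\mathcal F$ be the module generated by the corresponding $n_0$ series
$R_0^jf_i$, $j<\kappa_i$. By selecting $n_0$ scalar coefficients we obtain an
$\fR$-linear map $\Lambda:\fR^p[[\z]]\to\fR^{n_0}$ whose matrix on these
generators is invertible at $z=0$. That matrix is invertible over $\fR$ by
Proposition \ref{pn:ring}. Thus $\mathcal F$ is free of rank $n_0$, and
\[
\fR^p[[\z]]=\mathcal F\oplus\ker\Lambda,\qquad
\mathcal M=\mathcal F\oplus\mathcal M',\qquad
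\mathcal M'=\mathcal M\cap\ker\Lambda.
\]
The module $\mathcal M'$ is finitely generated and torsion-free of rank $d$.
Let $\mathrm{pr}:\mathcal M\to\mathcal M'$ be the projection along
$\mathcal F$, and set
\[
\Theta=\mathrm{pr}\,R_0|_{\mathcal M'},\qquad
y_i=\mathrm{pr}\,R_0^{\kappa_i}f_i,\quad i=1,\ldots,q.
\]
Let $\mathcal M''$ be generated by all the $\Theta^jy_i$. The module
$\mathcal F\oplus\mathcal M''$ contains $R_0^jf_i$ for $j\le\kappa_i$. It
therefore contains every $f_i$, and also $R_0\mathcal F$. Since
$R_0\mathcal M''\subset\mathcal F+\Theta\mathcal M''$, it is $R_0$-invariant.
Hence it equals $\mathcal M$, and $\mathcal M''=\mathcal M'$.

As an endomorphism of a finitely generated module, $\Theta$ is annihilated by
a monic polynomial over $\fR$. So its eigenvalues on the $d$-dimensional space
$\fK\mathcal M'$, taken in an algebraic closure of $\fK$, are integral over
$\fR$. The coefficients of its characteristic polynomial are then integral
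over $\fR$ and lie in $\fK$, and so they lie in $\fR$. It follows that the
$\Theta^jy_i$ with $j<d$ generate $\mathcal M'$. Lemma \ref{la:shift} gives
$\nu(\sH)\le n_0+dq$. Transposition does not change $n$, $n_0$ or $\nu$, so
$\nu(\sH)\le n_0+dp$ as well. This proves the inequality, and the case $d=0$.

Assume now $d=1$. The module $\mathcal N=(\fK\mathcal M)\cap\fR^p[[\z]]$ is
$R_0$-invariant and contains $\mathcal M$, and
\[
\mathcal N=\mathcal F\oplus\big((\fK\mathcal M')\cap\fR^p[[\z]]\big).
\]
Divide a nonzero element of $\mathcal M'$ by the greatest common divisor of
all its scalar coefficients, and call the result $y$. By unique factorization,
the second summand is $\fR y$. Thus $\mathcal N$ has $n_0+1=n$ generators, and
Lemma \ref{la:shift} applies.
\mbox{}\qed\mbox{}\\

\section{Stably trivial vector bundles}
\label{4}
We write $[X,G]$ for the set of homotopy classes of maps from $X$ to $G$, and
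$\map(X,G)$ for the space of maps. Two known results will be used. The first
lists standard properties of Sullivan's profinite completion.

\begin{Tm}\cite[Section 3]{sullivan}
\label{tm:sullivan}
To every simply connected finite complex $G$ correspond, functorially up to
homotopy, a simply connected space $\widehat G$ and a map
$\eta_G:G\to\widehat G$ with the following properties.
\begin{enumerate}
\item $\eta_G$ induces an isomorphism on cohomology with coefficients in
$\Z/e$, for every $e\ge2$.
\item For every CW complex $X$, the set $[X,\widehat G]$ carries a compact
Hausdorff topology. The maps induced by maps $X'\to X$ and $G\to G'$ are
continuous.
\item If $X$ is the mapping telescope of a sequence $X_1\to X_2\to\cdots$ of
finite complexes, then $[X,\widehat G]\to\varprojlim_k[X_k,\widehat G]$ is a
bijection.
\end{enumerate}
\end{Tm}

\begin{Tm}\cite{mcg1}
\label{tm:mcg}
Let $X$ be a connected infinite loop space with torsion fundamental group, and
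let $G$ be a simply connected finite complex. Then the space of based maps
from $X$ to $\widehat G$ is weakly contractible.
\end{Tm}

By Bott periodicity, Theorem \ref{tm:mcg} applies to the simply connected
space $SU=\bigcup_kSU(k)$.\\

Let $K$ be a compact connected smooth manifold, and let $E$ be a smooth
Hermitian vector bundle of rank $d$ over $K$. We assume given a unit section
$\sigma$ of $\bigwedge^dE$. It gives a meaning to the determinant of a linear
map $E_x\oplus\C^k\to\C^{d+k}$. For $k\ge1$ set
\begin{equation}
\label{eq:pk}
P_k=\{(x,\phi):\ x\in K,\ \ \phi:E_x\oplus\C^k\to\C^{d+k}
\text{ unitary},\ \det\phi=1\}.
\end{equation}
This is a compact connected manifold, and the projection $\pi_k:P_k\to K$ is a
bundle with fiber $SU(d+k)$. The bundle $\pi_k^*E\oplus\C^k$ is trivial. The
maps $\phi\mapsto\phi\oplus1$ embed $P_k$ in $P_{k+1}$ over $K$. The next
statement is a form of Zabrodsky's lemma; see \cite[Section 9]{miller}.

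\begin{La}
\label{la:zab}
For every simply connected finite complex $G$, the maps $\pi_k$ induce a
bijection
\[
[K,\widehat G]\longrightarrow\varprojlim_k\,[P_k,\widehat G].
\]
\end{La}

{\bf Proof:} Let $P$ be the telescope of the $P_k$. The map $\pi:P\to K$ is a
fiber bundle. Its fiber $\Phi$ is the telescope of the groups $SU(d+k)$, and
is homotopy equivalent to $SU$. By Theorem \ref{tm:mcg}, the evaluation
fibration $\map(\Phi,\widehat G)\to\widehat G$ has weakly contractible fiber.
So the inclusion of the constant maps, $\widehat G\to\map(\Phi,\widehat G)$,
is a weak equivalence.

Triangulate $K$. We claim that, for every subcomplex $K'$,
\begin{equation}
\label{eq:we}
\map(K',\widehat G)\longrightarrow\map(\pi^{-1}K',\widehat G)
\end{equation}
is a weak equivalence. If $K'$ lies in one simplex, then
$\pi^{-1}K'\cong K'\times\Phi$. The right side is then
$\map(K',\map(\Phi,\widehat G))$, and the claim holds. Now add to $K'$ a
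simplex $\Delta$ with $\Delta\cap K'=\partial\Delta$. Each side of
\eqref{eq:we} for $K'\cup\Delta$ is the fiber product of the corresponding
spaces for $K'$ and $\Delta$ over that for $\partial\Delta$. These are
homotopy fiber products, because restriction from $\Delta$ to
$\partial\Delta$, and from $\Delta\times\Phi$ to $\partial\Delta\times\Phi$,
are fibrations. The claim follows by induction on the number of simplices.

In particular $[K,\widehat G]\to[P,\widehat G]$ is a bijection. It remains to
use Theorem \ref{tm:sullivan}(3).
\mbox{}\qed\mbox{}\\

The Segre classes $s_j(E)$, of cohomological degree $2j$, are defined by
$\sum_js_j(E)=c(E)^{-1}$, where $c(E)$ is the total Chern class. If $E$ embeds
in the trivial bundle of rank $N$, they are the Chern classes of the
orthogonal complement, and so $s_j(E)=0$ for $j>N-d$. The classes
$s_j(\pi_k^*E)$ vanish for all $j>0$. Nevertheless we have:

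\begin{Tm}
\label{tm:descent}
Assume that, for every $k\ge1$, the bundle $\pi_k^*E$ embeds continuously in
$P_k\times\C^N$. Then $s_j(E)=0$ in $H^{2j}(K;\Z/e)$ for all $j>N-d$ and all
$e\ge2$.
\end{Tm}

{\bf Proof:} View $E$ as a subbundle of $K\times\C^M$ for some $M$. Let $G$
and $G'$ be the Grassmannians of $d$-planes in $\C^N$ and in $\C^N\oplus\C^M$,
with tautological bundles $\gamma$ and $\gamma'$. Both are simply connected
finite complexes. Let $\iota:G\to G'$ be the inclusion, and let $\chi:K\to G'$
send $x$ to $0\oplus E_x$. Put $\widehat\chi=\eta_{G'}\chi$.

An embedding $\epsilon_k$ of $\pi_k^*E$ in $P_k\times\C^N$ defines a map
$f_k:P_k\to G$. The embeddings $v\mapsto((1-t)\epsilon_kv,\,tv)$, $0\le t\le1$,
give a homotopy from $\iota f_k$ to $\chi\pi_k$. Therefore the set
\[
\Sigma_k=\{\varphi\in[P_k,\widehat G]:\
\widehat\iota\,\varphi=\widehat\chi\,\pi_k\ \text{ in }[P_k,\widehat{G'}]\}
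\]
contains $\eta_Gf_k$. By Theorem \ref{tm:sullivan}(2) it is a compact
Hausdorff space, and restriction maps $\Sigma_{k+1}$ continuously to
$\Sigma_k$. An inverse limit of nonempty compact Hausdorff spaces is nonempty.
By the surjectivity in Lemma \ref{la:zab}, there is thus a map
$g:K\to\widehat G$ with $g\pi_k\in\Sigma_k$ for all $k$. By the injectivity in
the same lemma, applied to $G'$, the maps $\widehat\iota\,g$ and
$\widehat\chi$ are homotopic.

Fix $j>N-d$. By Theorem \ref{tm:sullivan}(1) there is
$u\in H^{2j}(\widehat{G'};\Z/e)$ with $\eta_{G'}^*u=s_j(\gamma')$. We have
\[
\eta_G^*\,\widehat\iota^{\,*}u=\iota^*s_j(\gamma')=s_j(\gamma)=0,
\]
since $\gamma$ lies in a trivial bundle of rank $N$. Hence
$\widehat\iota^{\,*}u=0$, and
\[
s_j(E)=\chi^*s_j(\gamma')=\widehat\chi^{\,*}u=g^*\widehat\iota^{\,*}u=0.
\]
\mbox{}\qed\mbox{}\\

\section{A family of deterministic systems}
\label{5}
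Fix $d\ge2$ and $m\ge1$, and put $\omega=\exp(2\pi\sqrt{-1}/d)$. We identify
the complex projective space $\mathbb P$ of dimension $m-1$ with the set of
orthogonal projections of rank one in $\C^m$. Let $\tau$ be the cyclic shift
\[
\tau(Q_1,\ldots,Q_d)=(Q_2,\ldots,Q_d,Q_1)
\]
of the product $\mathbb P^{\times d}$. The map
$(\lambda,Q)\mapsto(\lambda\omega,\tau Q)$ generates a free action of $\Z/d$
on $S^1\times\mathbb P^{\times d}$. The quotient is a compact connected
manifold, which we call $T$. With $\lambda_i=\lambda\omega^i$, the unordered
set of pairs $(\lambda_i,Q_i)$ depends only on the class $[\lambda,Q]\in T$.
So do the matrices
\begin{equation}
\label{eq:g}
g_j=\sum_{i=1}^d\lambda_i^{j-1}Q_i,\qquad j\ge1,
\end{equation}
which are the Taylor coefficients of $\sum_i\z(1-\z\lambda_i)^{-1}Q_i$.

Let $v_i=(1,\lambda_i,\ldots,\lambda_i^{d-1})^{\mathsf T}$. These vectors form
a basis of $\C^d$. The block Hankel matrix
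\begin{equation}
\label{eq:gamma}
\Gamma=(g_{a+b-1})_{a,b=1}^d=\sum_{i=1}^d(v_iv_i^{\mathsf T})\otimes Q_i
\end{equation}
therefore has rank $d$ at every point of $T$. Its range is the smooth
subbundle
\[
V=\bigoplus_{i=1}^d v_i\otimes\ran Q_i
\]
of $T\times\C^{dm}$. Let $\mathsf a:V\to V$ act as multiplication by
$\lambda_i$ on the $i$-th summand, and define $\mathsf b:\C^m\to V$ and
$\mathsf c:V\to\C^m$ by
\[
\mathsf b\,u=\sum_iv_i\otimes Q_iu,\qquad
\mathsf c\Big(\sum_iv_i\otimes u_i\Big)=\sum_iu_i.
\]
These are continuous bundle maps over $T$, and
\begin{equation}
\label{eq:cab}
g_j=\mathsf c\,\mathsf a^{j-1}\mathsf b.
\end{equation}

Let $K\to T$ be the unit circle bundle of $\bigwedge^dV$, and let $E$ be the
pullback of $V$ to $K$. Then $\bigwedge^dE$ has a tautological unit section,
and the manifolds $P_k$ of \eqref{eq:pk} are defined. We keep the notation
$g_j,\Gamma,\mathsf a,\mathsf b,\mathsf c$ for the pullbacks to $K$ and to
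$P_k$.

\begin{Pn}
\label{pn:segre}
Let $m\ge2$ and $r=d(m-1)$. Then $s_r(E)\not=0$ in $H^{2r}(K;\Z/d)$.
\end{Pn}

{\bf Proof:} All cohomology is taken with coefficients in $\Z/d$. Suppose that
$s_r(E)=0$. The Euler class of $K\to T$ is $c_1(V)$, and so the Gysin sequence
gives $y\in H^{2r-2}(T)$ such that
\begin{equation}
\label{eq:gysin}
s_r(V)=c_1(V)\,y.
\end{equation}
Define $\psi:\mathbb P^{\times d}\to T$ by $\psi(Q)=[1,Q]$. We also have
$\psi(Q)=[\omega,\tau Q]$. Moving $\omega$ to $1$ along the circle shows that
$\psi$ is homotopic to $\psi\tau$. Thus $\psi^*y$ is invariant under $\tau^*$.

The bundle $\psi^*V$ is the sum of the tautological line bundles of the $d$
factors. Call their first Chern classes $-x_1,\ldots,-x_d$. Then
\[
H^*(\mathbb P^{\times d})=(\Z/d)[x_1,\ldots,x_d]/(x_1^m,\ldots,x_d^m),
\qquad c(\psi^*V)=\prod_i(1-x_i).
\]
Consequently
\[
\psi^*c_1(V)=-\sum_ix_i,\qquad
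\psi^*s_r(V)=w,\quad\text{where } w=(x_1\cdots x_d)^{m-1}.
\]
The $d$ monomials $w/x_i$ form a basis in degree $2r-2$, and $\tau^*$ permutes
them cyclically. Hence $\psi^*y=a\sum_iw/x_i$ for some $a\in\Z/d$. Since
$x_{i'}\cdot(w/x_i)=0$ for $i'\not=i$, equation \eqref{eq:gysin} gives
\[
w=-a\Big(\sum_ix_i\Big)\Big(\sum_iw/x_i\Big)=-a\,d\,w=0.
\]
This is false, because $d\ge2$.
\mbox{}\qed\mbox{}\\

\begin{Cy}
\label{cy:k}
There is $k_0=k_0(d,m)\ge1$ such that, for $k\ge k_0$, the bundle $\pi_k^*E$
does not embed continuously in a trivial bundle of rank less than $dm$.
\end{Cy}

{\bf Proof:} For $m=1$ this is clear, since $E$ has rank $d$. For $m\ge2$ take
$N=dm-1$, so that $r>N-d$. By Proposition \ref{pn:segre} and Theorem
\ref{tm:descent}, there is $k_0$ for which $\pi_{k_0}^*E$ does not embed in
the trivial bundle of rank $N$. An embedding over $P_k$ with $k\ge k_0$ would
restrict to one over $P_{k_0}$.
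\mbox{}\qed\mbox{}\\

\section{The lower bound}
\label{6}
We now extend the preceding family to a polynomial family of degree $d$ on a
whole affine space. Fix $k\ge k_0(d,m)$ and put $S=d+k$. Consider matrices
$X,Y,Z_1,Z_2,Z_3$ of respective sizes
\[
S\times k,\qquad k\times S,\qquad S\times S,\qquad S\times m,\qquad m\times S,
\]
whose entries are the distinct variables $z_1,\ldots,z_L$, where
$L=S(2k+S+2m)$. With $\adj$ denoting the adjugate matrix, set
\begin{equation}
\label{eq:pi}
\Pi=\det(YX)\,I_S-X\adj(YX)\,Y,
\end{equation}
and
\begin{equation}
\label{eq:abc}
\mathbf A=\Pi Z_1,\qquad\mathbf B=\Pi Z_2,\qquad\mathbf C=Z_3,\qquad
\mathbf g_j=\mathbf C\mathbf A^{j-1}\mathbf B.
\end{equation}
The entries of $\mathbf g_j$ are homogeneous polynomials of degree
$j(2k+1)+1$, with integer coefficients. We have $Y\Pi=0$, and so
\begin{equation}
\label{eq:ker}
Y\mathbf A^j\mathbf B=0,\qquad j\ge0.
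\end{equation}
The kernel of $Y$ in $\fK^S$ has dimension $d$. Therefore the Hankel matrix of
the sequence $(\mathbf g_j)$ has rank at most $d$.

\begin{Tm}
\label{tm:full}
The $dm\times dm$ matrix $\boldsymbol\Gamma=(\mathbf g_{a+b-1})_{a,b=1}^d$ has
rank $d$ over $\fK$. Assume that $\boldsymbol\Gamma(z)=U(z)W(z)$ near the
origin of $\C^L$, where $U$ and $W$ are continuous, of sizes $dm\times N$ and
$N\times dm$. Then $N\ge dm$.
\end{Tm}

{\bf Proof:} For $(x,\phi)\in P_k$, let $\phi_1:E_x\to\C^S$ and
$\phi_2:\C^k\to\C^S$ be the two restrictions of $\phi$. Define a continuous
map $\theta:P_k\to\C^L$ by
\[
X=\phi_2,\quad Y=\phi_2^*,\quad Z_1=\phi_1\mathsf a\,\phi_1^*,\quad
Z_2=\phi_1\mathsf b,\quad Z_3=\mathsf c\,\phi_1^*.
\]
At such a point $YX=I_k$, and so $\Pi=I_S-\phi_2\phi_2^*=\phi_1\phi_1^*$.
Since $\phi_1^*\phi_1$ is the identity of $E_x$, formula \eqref{eq:cab} gives
$\mathbf g_j(\theta)=g_j$. Thus $\boldsymbol\Gamma(\theta)=\Gamma$, and the
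rank of $\boldsymbol\Gamma$ is exactly $d$.

As $P_k$ is compact, there is $\varepsilon>0$ such that the factorization
holds on $\varepsilon\theta(P_k)$. Put $\rho=\varepsilon^{2k+1}$ and
$\Omega=\mathrm{diag}(I_m,\rho I_m,\ldots,\rho^{d-1}I_m)$. By homogeneity,
\[
\boldsymbol\Gamma(\varepsilon\theta)=\varepsilon\rho\,\Omega\,\Gamma\,\Omega.
\]
Hence $\Gamma=U'W'$ on $P_k$, with the continuous factors
\[
U'=(\varepsilon\rho)^{-1}\Omega^{-1}U(\varepsilon\theta),\qquad
W'=W(\varepsilon\theta)\,\Omega^{-1}.
\]
The matrix $\Gamma$ has constant rank. So $(\ker\Gamma)^\perp$ is a vector
bundle over $P_k$, which $\Gamma$ maps isomorphically onto
$\ran\Gamma=\pi_k^*E$. The map $W'$ is injective on each fiber of
$(\ker\Gamma)^\perp$. It follows that $\pi_k^*E$ embeds in $P_k\times\C^N$,
and Corollary \ref{cy:k} gives $N\ge dm$.
\mbox{}\qed\mbox{}\\

{\bf Proof of Theorem \ref{tm:main}, part (2):} Take $k=k_0(d,m)$. Let
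$(A_0,B_0,C_0,D_0)$ be a minimal realization of $\sH_0$, and choose $\mu\in\C$
which is not an eigenvalue of $A_0$. Add zero columns to $\mathbf B$ and zero
rows to $\mathbf C$, so as to obtain matrices $\widetilde{\mathbf B}$ with $q$
columns and $\widetilde{\mathbf C}$ with $p$ rows. Define
\begin{equation}
\label{eq:ext}
\sH(\z)=\sH_0(\z)+\z\,\widetilde{\mathbf C}
\big(I_S-\z(\mu I_S+\mathbf A)\big)^{-1}\widetilde{\mathbf B}.
\end{equation}
This is the transfer function of a system with polynomial entries. Its mean is
$\sH_0$, since $\mathbf B(0)=0$. By \eqref{eq:ker}, the columns of all the
matrices $(\mu I_S+\mathbf A)^j\widetilde{\mathbf B}$ lie in $\ker Y$. The
degree $n$ of $\sH$ is therefore at most $n_0+d$.

Let $A',B',C'$ be continuous near the origin of $\C^L$, with $A'$ of size
$N\times N$, and assume that $C'(A')^{j-1}B'=\mathbf h_j$ there for all
$j\ge1$. For each $z$ we then have the following identity of rational
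functions of $t=1/\z$:
\begin{equation}
\label{eq:t}
C'(t-A')^{-1}B'=C_0(t-A_0)^{-1}B_0+
\widetilde{\mathbf C}(t-\mu-\mathbf A)^{-1}\widetilde{\mathbf B}.
\end{equation}
Choose a closed disc $\mathbb D$ centered at $\mu$ which contains no
eigenvalue of $A_0$, and no eigenvalue of $A'(0)$ except possibly $\mu$. Recall
that $\mathbf A(0)=0$. For $z$ in a small ball around the origin, $A'(z)$ has
no eigenvalue on $\partial\mathbb D$, and all the eigenvalues of
$\mu+\mathbf A(z)$ are interior to $\mathbb D$. On this ball the Riesz
projection
\[
J(z)=\frac1{2\pi\sqrt{-1}}\int_{\partial\mathbb D}(t-A'(z))^{-1}\,dt
\]
is continuous, commutes with $A'(z)$, and has constant rank, say $N_1$.
Multiplying \eqref{eq:t} by $(t-\mu)^{j-1}$ and integrating over
$\partial\mathbb D$, we get
\begin{equation}
\label{eq:riesz}
C'(A'-\mu)^{j-1}JB'=
\widetilde{\mathbf C}\mathbf A^{j-1}\widetilde{\mathbf B},\qquad j\ge1.
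\end{equation}

Let $C_1$ consist of the first $m$ rows of $C'$, and $B_1$ of the first $m$
columns of $B'$. By \eqref{eq:riesz}, the $(a,b)$ block of $\boldsymbol\Gamma$
is
\[
C_1(A'-\mu)^{a-1}\cdot J\cdot(A'-\mu)^{b-1}B_1.
\]
Applying $J(z)$ to a basis of $\ran J(0)$ gives a continuous basis of
$\ran J(z)$ for $z$ near the origin. So $J$, and with it $\boldsymbol\Gamma$,
factors continuously through $\C^{N_1}$. Theorem \ref{tm:full} shows that
$N_1\ge dm$.

At $z=0$ the right side of \eqref{eq:riesz} vanishes for all $j$. Hence
$C'(0)A'(0)^{j-1}J(0)B'(0)=0$ for all $j\ge1$, and
\[
C'(0)A'(0)^{j-1}(I_N-J(0))B'(0)=C_0A_0^{j-1}B_0.
\]
This is a realization of $\sH_0$ on the range of $I_N-J(0)$, and so
$N-N_1\ge n_0$. Altogether $N\ge n_0+dm$.

By Proposition \ref{pn:ring}(2), a realization of $\sH$ over $\fR$ yields a
continuous one with the same number of states, upon setting $z_j=0$ for $j>L$.
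Together with part (1) we obtain
\[
n_0+dm\le\nu(\sH)\le n_0+(n-n_0)m\le n_0+dm.
\]
Therefore $\nu(\sH)=n_0+dm$ and $n=n_0+d$.
\mbox{}\qed\mbox{}\\

\begin{Rk}
The random matrices behind \eqref{eq:abc} are easy to describe. With $e_i$ the
standard basis of $\C^S$,
\[
\Pi_{ij}=\det\begin{pmatrix}YX&Ye_j\\
e_i^{\mathsf T}X&\delta_{ij}\end{pmatrix}.
\]
So no variable occurs to a power greater than one in $\mathbf A$, $\mathbf B$
or $\mathbf C$. Their inverse Hermite transforms are thus given by the same
formulas, with ordinary products, when $X,Y,Z_1,Z_2,Z_3$ are filled with
independent standard Gaussian variables.

The proof is unchanged if the second term of \eqref{eq:ext} is multiplied by a
nonzero constant, however small. If the spectrum of $A_0$ lies in the open unit
disc, the choice $|\mu|<1$ keeps the mean state matrix stable.
\end{Rk}

\section{Polynomial and formal realizations}
\label{7}
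Systems over polynomial rings model, among other things, delay-differential
equations with several noncommensurate delays; see \cite{sontag}, \cite{rs}.
For them we obtain:

\begin{Cy}
\label{cy:pol}
Let $\mathbb F$ be $\mathbb R$ or $\C$, and let $n\ge2$. Every realizable
$p\times q$ transfer function over $\mathbb F[z_1,\ldots,z_L]$ of Hankel rank
$n$ has a realization over this ring with $n\min(p,q)$ states. If $L$ is large
enough in terms of $n$ and $\min(p,q)$, there is such a function, with integer
coefficients, which has no realization with fewer states.
\end{Cy}

{\bf Proof:} The first claim is classical. It is the argument of Section
\ref{3} with $\mathcal F=0$ and all $\kappa_i=0$, which uses only that the ring
is an integrally closed domain. For the second claim take $\sH_0=0$, $\mu=0$
and $d=n$ in \eqref{eq:ext}.
\mbox{}\qed\mbox{}\\

Alpay and Salomon \cite{as} extended the theory of \cite{alp} to other
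algebras of power series. Our last result shows that no relaxation of the
growth condition \eqref{eq:growth} lowers the number of states, because
finitely many chaos coefficients already carry the obstruction. We use Artin's
strong approximation theorem \cite[Theorem 6.1]{artin} in the following form.
For every finite system of polynomial equations with coefficients in
$\C[z_1,\ldots,z_L]$ there is an integer $\beta$ with this property: if the
system has a solution modulo $(z_1,\ldots,z_L)^\beta$, then it has an exact
solution in algebraic, hence convergent, power series.

\begin{Cy}
Let $\sH$ be given by \eqref{eq:ext}, and put $\nu=n_0+dm$. There is an
integer $\beta$ with the following property. Let $(A',B',C')$ be any system
with fewer than $\nu$ states, whose entries are formal power series in
$z_1,z_2,\ldots$. Then, for some $1\le j\le2\nu$, the matrices
$C'(A')^{j-1}B'$ and $\mathbf h_j$ differ in the coefficient of a monomial of
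degree less than $\beta$.
\end{Cy}

{\bf Proof:} By adding zero rows and columns we may assume that there are
$\nu-1$ states. Let $\beta$ be the integer given by Artin's theorem for the
equations
\begin{equation}
\label{eq:artin}
C'(A')^{j-1}B'=\mathbf h_j,\qquad j=1,\ldots,2\nu,
\end{equation}
whose unknowns are the entries of $A',B',C'$. Suppose that a formal system
satisfies \eqref{eq:artin} in all degrees less than $\beta$. Set $z_j=0$ for
$j>L$ and truncate. Artin's theorem then provides an exact solution over
$\C\{z_1,\ldots,z_L\}\subset\fR$. Let $\sH'$ be its transfer function, with
constant term $\mathbf h_0$. The difference $\sH-\sH'$ has a realization with
$2\nu-1$ states, and its coefficients of index at most $2\nu$ vanish. By the
Cayley--Hamilton theorem they all vanish. So $\sH$ has a realization over $\fR$
with $\nu-1$ states, contrary to Theorem \ref{tm:main}.
\mbox{}\qed\mbox{}\\

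\end{document}
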